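\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof that Largest-Z-ratio-First is 0.8531-approximate
for unreliable jobs on parallel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Jobs with nonnegative rewards are to be scheduled on $m$ identical machines.
The jobs fail independently, and a failure stops the machine on which it
occurs. Agnetis and Lidbetter proved that the Largest-Z-ratio-First algorithm
earns at least $0.853195\ldots$ times the optimal expected reward. We give a
short proof, which conditions on at most $m-1$ coin tosses and then applies the
inequality of arithmetic and geometric means. The same argument gives the exact
worst-case ratio for each fixed $m$.
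\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{Unreliable Job scheduling Problem} (UJP) of Agnetis, Detti, Pranzo
and Sodhi \cite{ADPS}, jobs $1,\dots,n$ are divided among identical machines
$M_1,\dots,M_m$, and each machine runs its share in a chosen order. Job $j$
succeeds with probability $\pi_j\in(0,1)$, independently of the others. It pays
a reward $r_j\ge0$ if it succeeds and so does every job before it on its
machine. We seek a schedule of maximum expected reward, and we assume that some
reward is positive.

This note concerns the greedy algorithm Largest-Z-ratio-First (LZF). Its
worst-case ratio on two machines is $(2+\sqrt2)/4$ \cite{ADP}. Agnetis and
Lidbetter \cite{AL} showed that its worst-case ratio over all $m$ is
\begin{equation}\label{eq:f}
\lambda^*=\inf_{x\ge1,\ 0<p<1}f(x,p),
\qquad\text{where}\quad f(x,p)=\frac{x-p}{x-p^x},
\end{equation}
and found $\lambda^*=0.853195\ldots$ with nonlinear solvers. Their proof, the
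only one for general $m$ that we know of, gradually transforms an arbitrary
instance into an extremal one. We compare the LZF schedule directly with any
other schedule for the given instance. The comparison needs no induction,
exchange argument or passage to a limit, and it uses no property of optimal
schedules.

Section~\ref{sec:review} fixes notation and discusses earlier work.
Section~\ref{sec:proof} contains the proof.

\section{The Unreliable Job scheduling Problem}\label{sec:review}

We write $ER[S]$ for the expected reward of a schedule $S$. The \emph{Z-ratio}
of job $j$ is
\[
Z_j=\frac{\pi_jr_j}{1-\pi_j}.
\]
On one machine it is optimal to run the jobs by non-increasing Z-ratio
\cite{Mitten,ADPS}, whereas on two machines UJP is already NP-hard \cite{ADPS}.
Neither fact is needed below.

The \emph{cumulative probability} of a machine is the product of $\pi_j$ over
the jobs it has received so far, an empty product being $1$. The LZF algorithm
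takes the jobs by non-increasing Z-ratio and appends each one to a machine of
largest cumulative probability. Ties of either kind may be resolved in any way.
We fix one run of the algorithm, call its output $S_{LZF}$, and number the jobs
in the order in which it takes them. Thus $Z_1\ge\dots\ge Z_n\ge Z_{n+1}:=0$.
We let $P_j$ be the cumulative probability of the machine that receives job $j$,
just after it does so. For an instance $I$, we put
$\lambda(I)=ER[S_{LZF}]/\max_S ER[S]$.

LZF is the counterpart of the Largest-Ratio-First rule for minimizing total
weighted completion time on parallel machines. Kawaguchi and Kyan \cite{KK}
found the worst-case ratio $(1+\sqrt2)/2$ of that rule. Schwiegelshohn
\cite{Sch} simplified their proof, and J\"ager and Skutella \cite{JS} determined
the ratio for each fixed $m$. Short proofs of the Kawaguchi--Kyan bound have
recently been given by Ayalon and Cohen \cite{AC}, who cut the schedule at its
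least machine load, and by von Aspern, Schulz and Vairo \cite{ASV}, who use a
linear program. Both rest on estimates of sums of squared loads. When all
Z-ratios equal $1$, UJP is instead a load balancing problem with job sizes
$\ln(1/\pi_j)$ and the concave return $1-e^{-L}$ for a load $L$. For concave
returns in general, the guarantee of list scheduling is only $3/4$ \cite{PSS}.

The proof in \cite{AL}, which is modelled on \cite{Sch}, has three reductions.
The first makes all Z-ratios equal. The second splits jobs repeatedly, until
each machine carries many tiny jobs that bring it to a common cumulative
probability $p$, followed by at most one ``second-stage'' job. The third and
longest replicates the instance and moves the second-stage probabilities towards
$0$ and $1$, by an induction on pairwise exchanges.

We keep two ideas from this line of work. Lemma~\ref{lem:prefix} is the
summation by parts behind the first reduction, and the cut at level $p$ in
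Lemma~\ref{lem:key} comes from the second. What is new is to \emph{condition} on
the second-stage outcomes. This makes their probabilities $0$ or $1$ in both
schedules at once, and a single inequality then finishes the comparison. The
example in Proposition~\ref{prop:tight} is that of \cite{AL}.

\section{The approximation bound}\label{sec:proof}

The proof consists of two lemmas. The first expresses rewards in terms of
numbers of failed machines, and the second compares these numbers. Let
\[
\lambda_m=\inf\{f(m/t,p):\ t\in\{1,\dots,m\},\ 0<p<1\}.
\]
Then $0\le\lambda^*\le\lambda_m\le1$, and
\begin{equation}\label{eq:lm}
m-tp\ \ge\ \lambda_m\,(m-tp^{m/t})
\qquad\text{for } t\in\{1,\dots,m\},\ 0<p\le1 .
\end{equation}

We imagine that the outcome of every job is drawn in advance, whether or not its
machine ever reaches it. For a schedule $S$, let $F_k(S)$ be the expected number
of machines that hold at least one failing job from $\{1,\dots,k\}$.

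\begin{lemma}\label{lem:prefix}
Every schedule $S$ satisfies
$ER[S]\le\sum_{k=1}^n(Z_k-Z_{k+1})F_k(S)$, and equality holds for $S=S_{LZF}$.
\end{lemma}

\begin{proof}
Let $q_j$ be the probability that $j$ is the first failing job on its machine
in $S$. Job $j$ is reached with probability $q_j/(1-\pi_j)$, so its expected
reward is $Z_jq_j$. Hence
\[
ER[S]=\sum_{j=1}^nZ_jq_j=\sum_{k=1}^n(Z_k-Z_{k+1})(q_1+\dots+q_k).
\]
The sum $q_1+\dots+q_k$ is the expected number of machines whose first failing
job lies in $\{1,\dots,k\}$. It is at most $F_k(S)$, with equality if every
machine runs its jobs in increasing order of index, as in $S_{LZF}$.
\end{proof}

\begin{lemma}\label{lem:key}
For every schedule $S$ and every $k$, we have
$F_k(S_{LZF})\ge\lambda_mF_k(S)$.
\end{lemma}

\begin{proof}
Delete jobs $k+1,\dots,n$ from both schedules, and say that a machine
\emph{survives} if all its remaining jobs succeed. Let $p$ be the largest
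cumulative probability of a machine in what is left of $S_{LZF}$. Cumulative
probabilities never increase, so LZF put each job on a machine whose cumulative
probability was then at least $p$. In other words, $P_j/\pi_j\ge p$ for all
$j\le k$. In particular, a job with $P_j<p$ is the last on its machine. For each
such job, write
\[
\pi_j=\frac{p\,\pi_j}{P_j}\cdot\frac{P_j}{p}.
\]
Both factors lie in $(0,1]$. We may therefore decide the job by two independent
coins, a \emph{first-stage} coin and a \emph{second-stage} coin, with these
respective success probabilities. The job succeeds if both coins do. Every other
job $j$ is decided by one first-stage coin, with success probability $\pi_j$.
We use the same coins for both schedules.

On each machine of $S_{LZF}$ the first-stage probabilities have product exactly
$p$. (A machine without a second-stage coin has cumulative probability at least
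$p$, hence equal to $p$.) So the product of all first-stage probabilities is
$p^m$. Moreover, each machine of $S_{LZF}$ has at most one second-stage coin,
and a machine attaining the maximum $p$ has none.

Now condition on the outcomes of all second-stage coins. Say that $m-t$ of them
fail, so that $1\le t\le m$.
\begin{itemize}
\item In $S_{LZF}$, exactly $t$ machines are free of these failed coins, and
each of them survives with probability $p$. The expected number of machines that
do not survive is $m-tp$.
\item In $S$, at least $t$ machines are free of these failed coins. Choose $t$
of them. Their survival probabilities $s_1,\dots,s_t$ are products over disjoint
sets of first-stage coins, so $s_1\cdots s_t\ge p^m$. By the inequality of
arithmetic and geometric means, $s_1+\dots+s_t\ge tp^{m/t}$. The expected number
of machines that do not survive is at most $m-tp^{m/t}$.
\end{itemize}
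By \eqref{eq:lm}, the first conditional expectation is at least $\lambda_m$
times the second. Averaging over the second-stage outcomes proves the lemma.
\end{proof}

The theorem of Agnetis and Lidbetter follows at once.

\begin{theorem}\label{thm:main}
For every instance $I$ of UJP on $m$ machines, and however LZF resolves ties,
\[
\lambda(I)\ \ge\ \lambda_m\ \ge\ \lambda^*=0.8531955\ldots
\]
\end{theorem}

\begin{proof}
Since $Z_k\ge Z_{k+1}$, the two lemmas give, for every schedule $S$,
\begin{align*}
ER[S_{LZF}]&=\sum_{k=1}^n(Z_k-Z_{k+1})F_k(S_{LZF})\\
&\ge\lambda_m\sum_{k=1}^n(Z_k-Z_{k+1})F_k(S)\ \ge\ \lambda_m\,ER[S].
\end{align*}
The decimal value of $\lambda^*$ is verified in Proposition~\ref{prop:value}.
\end{proof}

For $m=2$, we have $\lambda_2=\min_p(2-p)/(2-p^2)=(2+\sqrt2)/4$, which is the
bound of \cite{ADP}. The values $\lambda_2,\dots,\lambda_6$ are tabulated in
\cite{AL}. The replication step there may increase the number of machines,
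whereas the argument above keeps $m$ fixed and so yields $\lambda_m$ itself.

At this point \cite{AL} minimizes $f$ by numerical solvers. For completeness, we
show that the minimum is determined by the unique root of an equation in one
variable. The figure $0.853196$ in the statement of \cite[Theorem~3.4]{AL} is
this same constant, rounded to six places.

\begin{proposition}\label{prop:value}
We have $\lambda^*=1-y(1-y)e^{-y}=0.8531955\ldots$, where $y$ is the unique
solution in $(0,1)$ of
\begin{equation}\label{eq:root}
e^w-1-w=y(1-e^{-y}),\qquad w=\frac{y^2}{1-y}.
\end{equation}
\end{proposition}

\begin{proof}
Since $f(1,p)=1$, we may take $x>1$. We have
$p-p^x\le(x-1)p\ln(1/p)\le(x-1)(1-p)$ and $x-p^x\ge\max\{x-1,1-p\}$, so
\[
1-f(x,p)=\frac{p-p^x}{x-p^x}\le
\min\Big\{p\ln\frac1p,\ x-1,\ \frac1{x-1}\Big\}.
\]
Thus $f$ tends to $1$ uniformly as $p\to0$, $p\to1$, $x\to1$ or $x\to\infty$.
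As $f(2,1/2)<1$, the infimum \eqref{eq:f} is attained at an interior point
$(x,p)$. There the nonnegative function $x-p-\lambda^*(x-p^x)$ vanishes, and so
do its partial derivatives. With $y=\ln(1/p)$, these conditions read
\[
(1-\lambda^*)x+\lambda^*p^x=p,\qquad
\lambda^*p^x=p/x,\qquad
1-\lambda^*=y\lambda^*p^x .
\]
Substituting the last two into the first gives $1/x=1-y$. Hence $0<y<1$, and
\[
\lambda^*=(1-y)e^w,\qquad 1-\lambda^*=y(1-y)e^{-y}.
\]
Adding these equations and using $1/(1-y)=1+y+w$ gives \eqref{eq:root}.

After division by $y^2$, the left side of \eqref{eq:root} becomes
$(1-y)^{-1}\sum_{i\ge2}w^{i-1}/i!$, which is strictly increasing in $y$. The
right side becomes $\int_0^1e^{-sy}\,ds$, which is decreasing. So the root is
unique. The left side of \eqref{eq:root} minus the right side is below
$-4\cdot10^{-8}$ at $y=0.5289916$ and above $10^{-7}$ at $y=0.5289917$, so the
root lies between these values. The function $1-y(1-y)e^{-y}$ is increasing on
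$[1/2,1]$, and evaluating it at the two values gives
$0.85319552<\lambda^*<0.85319555$.
\end{proof}

Finally, we recall the example of \cite{AL}, which shows that neither constant
in Theorem~\ref{thm:main} can be raised.

\begin{proposition}\label{prop:tight}
The infimum of $\lambda(I)$, over all instances on $m$ machines and all ways of
resolving ties, is $\lambda_m$. Moreover, $\inf_m\lambda_m=\lambda^*$.
\end{proposition}

\begin{proof}
Fix $t\in\{1,\dots,m\}$ and $p\in(0,1)$. List $mt$ jobs with success probability
$p^{1/t}$, followed by $m-t$ jobs with success probability $\varepsilon$, and
choose the rewards so that all Z-ratios equal $1$. As in the proof of
Lemma~\ref{lem:prefix}, $ER[S]=\sum_jq_j=F_n(S)$ for every schedule $S$.

Given this list, LZF puts $t$ jobs of the first kind on every machine, and then
puts the other jobs on distinct machines. Its expected reward tends to $m-tp$ as
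$\varepsilon\to0$. Another schedule gives each job of the second kind a machine
of its own, and puts $m$ jobs of the first kind on each of the remaining $t$
machines. Its expected reward tends to $m-tp^{m/t}$. So the infimum of
$\lambda(I)$ is at most $f(m/t,p)$, and the first claim follows from
Theorem~\ref{thm:main}. The second holds because $f$ is continuous and the
fractions $m/t$ are dense in $[1,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADP}
Agnetis, A., Detti, P., Pranzo, M., The list scheduling algorithm for scheduling
unreliable jobs on two parallel machines, \emph{Discrete Applied Mathematics},
165, 2--11, 2014.

\bibitem{ADPS}
Agnetis, A., Detti, P., Pranzo, M., Sodhi, M.S., Sequencing unreliable jobs on
parallel machines, \emph{Journal of Scheduling}, 12, 45--54, 2009.

\bibitem{AL}
Agnetis, A., Lidbetter, T., The Largest-Z-ratio-First algorithm is
0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines,
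\emph{Operations Research Letters}, 48, 405--409, 2020. arXiv:1910.05702.

\bibitem{ASV}
von Aspern, M., Schulz, A.S., Vairo, E., Via a new LP relaxation: stronger
performance guarantees for WSEPT, and an LP-based proof of Kawaguchi \& Kyan,
arXiv:2611.30731, 2026.

\bibitem{AC}
Ayalon, O., Cohen, I.R., The exact robustness of Smith's rule with predicted
processing times, arXiv:2610.32197, 2026.

\bibitem{JS}
J\"ager, S., Skutella, M., Generalizing the Kawaguchi--Kyan bound to stochastic
parallel machine scheduling, \emph{Proceedings of STACS}, 2018.
arXiv:1801.01105.

\bibitem{KK}
Kawaguchi, T., Kyan, S., Worst case bound of an LRF schedule for the mean
weighted flow-time problem, \emph{SIAM Journal on Computing}, 15, 1119--1129,
1986.

\bibitem{Mitten}
Mitten, L.G., An analytic solution to the least cost testing sequence problem,
\emph{Journal of Industrial Engineering}, 11, 17, 1960.

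\bibitem{PSS}
Palma Foster, C., Schewior, K., Soto, J.A., Maximizing early work on identical
parallel machines via the configuration LP, arXiv:2612.29277, 2026.

\bibitem{Sch}
Schwiegelshohn, U., An alternative proof of the Kawaguchi--Kyan bound for the
Largest-Ratio-First rule, \emph{Operations Research Letters}, 39, 255--259,
2011.

\end{thebibliography}

\end{document}
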